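\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{A short proof of the convergence of the Gauss-Newton method
under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the semi-local convergence theorem of
Gon\c calves and Oliveira for the Gauss-Newton method, with one necessary
correction. Their theorem includes a quadratic inequality between consecutive
steps, and we show by example that this inequality can fail for each positive
value of the residual constant $\kappa$. We prove a replacement which, for
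$\kappa=0$, is the original inequality. Every other conclusion is proved as
stated, under the original hypotheses. The argument consists of one scalar
identity and one induction.
\end{abstract}

\noindent{\bf Keywords:} Gauss-Newton method; majorant condition; majorizing
sequence; semi-local convergence.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:int}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $F:\Omega\to\mathbb{R}^m$ be a $C^1$ map on an open set
$\Omega\subseteq\mathbb{R}^n$. We are interested in the {\it nonlinear system}
\begin{equation}\label{eq:sys}
F(x)=0.
\end{equation}
Since \eqref{eq:sys} need not be solvable, one looks for a stationary point of
$\|F(x)\|^2$. The Gauss-Newton method does so by iterating
$$
x_{k+1}=x_k-F'(x_k)^{\dagger}F(x_k),\qquad k=0,1,\ldots,
$$
the dagger standing for the Moore-Penrose inverse.

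H\"aussler \cite{Ha}, Hu, Shen and Li \cite{HSL} and Li, Hu and Wang \cite{LHW}
analysed this iteration for systems that admit a constant $0\leq\kappa<1$ with
\begin{equation}\label{eq:kappa}
\left\|F'(y)^{\dagger}\big(I-F'(x)F'(x)^{\dagger}\big)F(x)\right\|
\leq\kappa\|x-y\|,\qquad\forall\;x,y\in\Omega.
\end{equation}
A condition of this type appears already in \cite{DH}. In \cite{Ha,HSL} the
derivative is Lipschitz continuous, while \cite{LHW} allows an averaged Lipschitz
condition in the sense of Wang \cite{Wa}. Gon\c calves and Oliveira
\cite[Theorem~3]{GO} treated the same systems under the majorant condition of
Ferreira and Svaiter \cite{FS}. Variants of these results, with refined
hypotheses, are given in \cite{AH,AG}.

The proof in \cite{GO} builds a family of regions, which the Gauss-Newton map
carries into one another according to a scalar iteration map. It passes through
nine intermediate statements and refers to other sources for a perturbation
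bound, a Taylor estimate and the rates of convergence. The proof below consists
of one lemma and two propositions, and it quotes nothing beyond elementary
calculus and linear algebra. One integral identity gives both the existence of
the scalar sequence and its rates. One inequality then compares the two sequences
step by step. By keeping its linear and quadratic terms apart, we obtain the
induction and the estimate for consecutive steps at the same time.

This comparison also shows that \cite[Theorem~3]{GO} cannot be proved exactly as
printed: {\it its inequality {\rm(12)} is false in general when $\kappa>0$}. We
prove that inequality for $\kappa=0$, give a counterexample for every
$\kappa\in(0,1)$, and prove a corrected form valid for all $\kappa$. The rest of
the theorem is obtained without change.

The tools are classical. Induction against a majorizing sequence goes back to
Kantorovich (see \cite{Or}), and it is also the approach of \cite{Ha,HSL,LHW}.
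Of these, \cite{LHW} is the closest to our setting. The splitting of $F(x_{k+1})$
into a residual and a Taylor remainder is the one used in \cite{GO}. The use of
convexity to rescale the remainder, and the constants in the scalar rates, come
from \cite[Lemma~7 and Proposition~4]{FS}.

In Sect.~\ref{sec:not} we fix the notation and prove the lemma from linear
algebra. The theorem and its proof occupy Sect.~\ref{sec:main}.
Sect.~\ref{sec:special}, on which the proof does not depend, treats some special
cases, including the counterexample.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation and auxiliary results}\label{sec:not}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Vectors carry the Euclidean norm and linear operators the induced norm. We write
$B(a,r)$ and $B[a,r]$ for open and closed balls, and $D^-$ for the left
derivative. A sequence converges R-linearly (R-quadratically) if its errors are
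bounded by a sequence that tends to zero Q-linearly (Q-quadratically).

For a linear operator $A:\mathbb{R}^n\to\mathbb{R}^m$ with adjoint $A^*$, the
operators $AA^\dagger$ and $A^\dagger A$ are the orthogonal projections onto
$\im(A)$ and $\Ker(A)^\perp$. Moreover, $A^\dagger AA^\dagger=A^\dagger$ and
$\Ker(A^\dagger)=\im(A)^\perp=\Ker(A^*)$.

The following is a normalized form of a standard perturbation bound \cite{LH}.

\begin{lemma}\label{lem:pert}
Let $A,B:\mathbb{R}^n\to\mathbb{R}^m$ be linear and let $\sigma>0$. If
$$
\rank(B)\leq\rank(A),\qquad\|A^\dagger\|=1,\qquad\|B-A\|\leq1-\sigma,
$$
then $\rank(B)=\rank(A)$ and $\|B^\dagger\|\leq1/\sigma$.
\end{lemma}
\begin{proof}
For $v\in V:=\Ker(A)^\perp$ we have $\|v\|=\|A^\dagger Av\|\leq\|Av\|$, and so
$\|Bv\|\geq\sigma\|v\|$. Hence $\dim B(V)=\rank(A)\geq\rank(B)$, so the ranks
agree and $B(V)=\im(B)$. Given $z\in\mathbb{R}^m$, choose $v\in V$ with
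$Bv=BB^\dagger z$. Then
$\|B^\dagger z\|=\|B^\dagger Bv\|\leq\|v\|\leq\|Bv\|/\sigma\leq\|z\|/\sigma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Semi-local analysis of the Gauss-Newton method}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We begin with the statement. Its scalar part is proved in Sect.~\ref{sec:scalar},
and the part concerning the Gauss-Newton iterates in Sect.~\ref{sec:conv}.

\begin{theorem}\label{th:main}
Let $F:\Omega\to\mathbb{R}^m$ be a $C^1$ map on an open set
$\Omega\subseteq\mathbb{R}^n$, satisfying \eqref{eq:kappa} with $0\leq\kappa<1$.
Let $x_0\in\Omega$ be a point with $F'(x_0)\neq0$,
$\beta:=\|F'(x_0)^\dagger F(x_0)\|>0$ and
\begin{equation}\label{eq:rank}
\rank(F'(x))\leq\rank(F'(x_0)),\qquad\forall\;x\in\Omega.
\end{equation}
Let $R>0$ satisfy $B(x_0,R)\subseteq\Omega$, and let $f:[0,R)\to\mathbb{R}$ be a
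$C^1$ function with
\begin{equation}\label{eq:maj}
\|F'(x_0)^\dagger\|\,\|F'(y)-F'(x)\|\leq f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$. Fix $\lambda\geq\max\{0,-\kappa f'(\beta)\}$, put
$$
h(t):=\beta+\lambda t+f(t),\qquad t\in[0,R),
$$
and assume that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing and convex;
\item[{\bf h3)}] $h$ vanishes somewhere in $(0,R)$.
\end{itemize}
Then $h$ has a least zero $t_*\in(0,R)$, and the recursions
\begin{equation}\label{eq:seq}
t_0=0,\qquad t_{k+1}=t_k-\frac{h(t_k)}{f'(t_k)},\qquad
x_{k+1}=x_k-F'(x_k)^\dagger F(x_k)
\end{equation}
define infinite sequences with the following properties.
\begin{itemize}
\item[{\bf i)}] $\{t_k\}$ lies in $[0,t_*)$ and increases strictly to $t_*$.
\item[{\bf ii)}] $\{x_k\}$ lies in $B(x_0,t_*)$ and has a limit
$x_*\in B[x_0,t_*]$ with $F'(x_*)^\dagger F(x_*)=0$. For $k\geq0$,
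\begin{equation}\label{eq:bd}
\|x_{k+1}-x_k\|\leq t_{k+1}-t_k,\qquad\|x_*-x_k\|\leq t_*-t_k.
\end{equation}
\item[{\bf iii)}] For $k\geq1$,
\begin{multline}\label{eq:step}
\|x_{k+1}-x_k\|\leq\kappa\|x_k-x_{k-1}\|\\
+\frac{t_{k+1}-t_k-\kappa(t_k-t_{k-1})}{(t_k-t_{k-1})^2}\,\|x_k-x_{k-1}\|^2.
\end{multline}
If $\kappa=0$, as is necessarily the case when $\lambda=0$, this reads
\begin{equation}\label{eq:quad}
\|x_{k+1}-x_k\|\leq\frac{t_{k+1}-t_k}{(t_k-t_{k-1})^2}\,\|x_k-x_{k-1}\|^2.
\end{equation}
\item[{\bf iv)}] If $\lambda=0$, the convergence of $\{t_k\}$ is Q-linear and
that of $\{x_k\}$ is R-linear. If also $f'(t_*)<0$, these rates are Q-quadratic
and R-quadratic.
\end{itemize}
\end{theorem}

\begin{remark}
In the notation of \cite{GO}, $h=h_{\beta,\lambda}$ and $f'=h'_{\beta,0}$.
Theorem~\ref{th:main} differs from \cite[Theorem~3]{GO} only in item {\bf iii}:
there, \eqref{eq:quad} is asserted for all $\kappa\in[0,1)$.
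Proposition~\ref{pr:ex} below refutes that assertion for every $\kappa\neq0$.
\end{remark}

For the rest of this section the hypotheses of Theorem~\ref{th:main} are in
force, and we write
$$
\delta_k:=t_{k+1}-t_k,\qquad d_k:=x_{k+1}-x_k.
$$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The scalar sequence $\{t_k\}$}\label{sec:scalar}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
As $h$ is continuous and $h(0)=\beta>0$, assumption {\bf h3} provides a least
zero $t_*\in(0,R)$, and $h>0$ on $[0,t_*)$.

\begin{proposition}\label{pr:scalar}
The sequence $\{t_k\}$ is well defined and increases strictly to $t_*$. For all
$k\geq0$ we have $f'(t_k)<0$ and
\begin{equation}\label{eq:ek}
0\leq e_k:=f(t_{k+1})-f(t_k)-f'(t_k)\delta_k
\leq|f'(t_{k+1})|\,(\delta_{k+1}-\kappa\delta_k).
\end{equation}
If $\lambda=0$, then $\kappa=0$ and $t_*-t_{k+1}\leq(t_*-t_k)/2$. If also
$f'(t_*)<0$, then
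$$
t_*-t_{k+1}\leq\frac{D^-f'(t_*)}{2|f'(t_*)|}\,(t_*-t_k)^2.
$$
\end{proposition}
\begin{proof}
Let $0\leq t<t_*$. Since $h(t_*)=0$, $h'=\lambda+f'$ and $f'$ is strictly
increasing,
\begin{equation}\label{eq:id}
-f'(t)(t_*-t)-h(t)=\int_t^{t_*}\big[\lambda+f'(s)-f'(t)\big]\,ds>0.
\end{equation}
As $h(t)>0$, this gives $f'(t)<0$ and $t<t-h(t)/f'(t)<t_*$. So $\{t_k\}$ is well
defined and increases strictly in $[0,t_*)$. Its limit is $t_*$, because
$h(t_k)=|f'(t_k)|\delta_k\leq\delta_k\to0$.

Convexity of $f$ gives $e_k\geq0$, and \eqref{eq:seq} gives
\begin{equation}\label{eq:rec}
e_k=h(t_{k+1})-\lambda\delta_k=|f'(t_{k+1})|\,\delta_{k+1}-\lambda\delta_k.
\end{equation}
From $t_{k+1}\geq t_1=\beta$ we get
$\lambda\geq-\kappa f'(\beta)\geq\kappa|f'(t_{k+1})|$. This proves \eqref{eq:ek}
and shows that $\lambda=0$ forces $\kappa=0$.

Now let $\lambda=0$ and take $t=t_k$ in \eqref{eq:id}. The integrand is convex,
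so it lies below its chord, and
$$
|f'(t_k)|\,(t_*-t_{k+1})\leq\tfrac12\big[f'(t_*)-f'(t_k)\big](t_*-t_k).
$$
Since $f'(t_*)\leq0$, the bracket is at most $|f'(t_k)|$, which gives the linear
rate. By convexity the bracket is also at most $D^-f'(t_*)(t_*-t_k)$, where
$D^-f'(t_*)$ is finite because $t_*<R$. Together with $|f'(t_k)|\geq|f'(t_*)|$,
this gives the quadratic rate.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence}\label{sec:conv}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Multiplying $F$ by a positive constant changes neither the hypotheses nor the map
$x\mapsto F'(x)^\dagger F(x)$. We may therefore assume that
$\|F'(x_0)^\dagger\|=1$; compare the normalization in \cite{FS2}.

\begin{proposition}\label{pr:conv}
The sequence $\{x_k\}$ is well defined and satisfies items {\bf ii} and {\bf iii}
of Theorem~\ref{th:main}.
\end{proposition}
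\begin{proof}
We show by induction that
\begin{equation}\label{eq:ind}
\|x_k-x_0\|\leq t_k,\qquad\|d_k\|\leq\delta_k.
\end{equation}
For $k=0$ both are equalities. Assume \eqref{eq:ind} for some $k$, and put
$\rho:=\|x_k-x_0\|\leq t_k$ and $\theta:=\|d_k\|/\delta_k\leq1$. Then
$\|x_{k+1}-x_0\|\leq t_{k+1}<t_*$, so $x_{k+1}\in\Omega$ and $d_{k+1}$ is
defined. By \eqref{eq:maj}, $\|F'(x_{k+1})-F'(x_0)\|\leq1+f'(t_{k+1})$. Hence
\eqref{eq:rank} and Lemma~\ref{lem:pert} give
\begin{equation}\label{eq:inv}
\|F'(x_{k+1})^\dagger\|\leq1/|f'(t_{k+1})|.
\end{equation}
For $s\in[0,1]$, condition \eqref{eq:maj} and two uses of the convexity of $f'$
yield
\begin{align*}
\|F'(x_k+sd_k)-F'(x_k)\|&\leq f'(\rho+\theta s\delta_k)-f'(\rho)\\
&\leq\theta\big[f'(\rho+s\delta_k)-f'(\rho)\big]\\
&\leq\theta\big[f'(t_k+s\delta_k)-f'(t_k)\big].
\end{align*}
Multiply by $\|d_k\|=\theta\delta_k$ and integrate over $s$. With
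$r_k:=F(x_k)+F'(x_k)d_k$, the result is
\begin{equation}\label{eq:taylor}
\|F(x_{k+1})-r_k\|\leq\theta^2e_k.
\end{equation}
Note that $r_k=(I-F'(x_k)F'(x_k)^\dagger)F(x_k)$ is the vector occurring in
\eqref{eq:kappa}. Therefore \eqref{eq:kappa}, \eqref{eq:inv}, \eqref{eq:taylor}
and \eqref{eq:ek} give
\begin{align}
\|d_{k+1}\|&\leq\|F'(x_{k+1})^\dagger r_k\|
+\|F'(x_{k+1})^\dagger\|\,\|F(x_{k+1})-r_k\|\label{eq:split}\\
&\leq\theta\kappa\delta_k+\theta^2(\delta_{k+1}-\kappa\delta_k).\label{eq:key}
\end{align}
This is \eqref{eq:step} with $k+1$ in place of $k$. Since $\theta\leq1$, and
$\delta_{k+1}-\kappa\delta_k\geq0$ by \eqref{eq:ek}, the bound \eqref{eq:key} is
at most $\delta_{k+1}$. The induction is complete.

Summing \eqref{eq:ind} gives $\|x_j-x_k\|\leq t_j-t_k$ for $j\geq k$. Hence
$\{x_k\}$ has a limit $x_*\in B[x_0,t_*]\subset\Omega$, and \eqref{eq:bd} holds.
Finally, $r_k$ is orthogonal to $\im(F'(x_k))$, that is, $F'(x_k)^*r_k=0$. As
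$r_k\to F(x_*)$, we get $F'(x_*)^*F(x_*)=0$, which is equivalent to
$F'(x_*)^\dagger F(x_*)=0$.
\end{proof}

Item {\bf i} is part of Proposition~\ref{pr:scalar}, and item {\bf iv} follows
from that proposition and \eqref{eq:bd}. Theorem~\ref{th:main} is proved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Special cases}\label{sec:special}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We record two by-products of the proof, and then show that item {\bf iii} had to
be changed.

\subsection{Convergence result for a surjective derivative}
Here the residuals $r_k$ vanish, so the quadratic inequality is valid.

\begin{corollary}
If $F'(x_0)$ is surjective, Theorem~\ref{th:main} holds with $\kappa=0$ and
without assumptions \eqref{eq:kappa} and \eqref{eq:rank}.
\end{corollary}
\begin{proof}
Condition \eqref{eq:rank} is automatic, and \eqref{eq:kappa} was used only to
bound $F'(x_{k+1})^\dagger r_k$. At step $k$ of the induction,
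Lemma~\ref{lem:pert} shows that $F'(x_k)$ has rank $m$. Thus $r_k=0$.
\end{proof}

\subsection{Convergence result for $\lambda>0$}
Item {\bf iv} gives no rate in this case, but the proof supplies one.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:main} with $\lambda>0$,
$$
\|d_{k+1}\|\leq\kappa\|d_k\|+\frac{D^-f'(t_*)}{2\lambda}\,\|d_k\|^2,
\qquad k=0,1,\ldots,
$$
and $\{x_k\}$ converges R-linearly.
\end{corollary}
\begin{proof}
Since $h'(t_*)\leq0$, we have $|f'(t_{k+1})|\geq\lambda$. Convexity of $f'$ gives
$e_k\leq D^-f'(t_*)\delta_k^2/2$. Insert these bounds in \eqref{eq:inv} and
\eqref{eq:taylor}, and use \eqref{eq:split}. As $d_k\to0$, the resulting
inequality gives $\|d_{k+1}\|\leq\frac{1+\kappa}{2}\|d_k\|$ for all large $k$.
\end{proof}

\subsection{A counterexample under the Lipschitz condition}
It is well known that the Gauss-Newton method may converge only linearly when
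$F(x_*)\neq0$; see \cite[Sect.~10.2]{DS}. The next example shows that this
happens within the hypotheses of Theorem~\ref{th:main}. We identify
$\mathbb{R}^2$ with $\mathbb{C}$ and take principal values of powers.

\begin{proposition}\label{pr:ex}
Given $\kappa\in(0,1)$, put $c=\min\{\kappa,1/2\}$, $p=1/(1-c)$ and
$\beta=(1-\kappa)^2/2$. Let $\Omega=\mathbb{R}$, $R=1$,
$$
F(x)=(1+ix)^p,\qquad x_0=p\beta,\qquad f(t)=t^2/2-t,
$$
and let $(1-\beta)\kappa\leq\lambda\leq\kappa$. Then all hypotheses of
Theorem~\ref{th:main} hold, but \eqref{eq:quad} fails for every large $k$. If
$\kappa\leq1/2$, the ratio of the two sides of \eqref{eq:step} tends to $1$.
\end{proposition}
\begin{proof}
Put $r(x):=(1+ix)^{p-1}$. As $1<p\leq2$, we have $|r|\geq1$ and
$|r'|\leq p-1\leq1$. The derivative $F'(x)=ip\,r(x)$ has rank one everywhere, and
$F'(x)^\dagger z=\operatorname{Re}(z/F'(x))$. Consequently
$$
\|F'(x)^\dagger\|\leq\frac1p,\qquad F'(x)^\dagger F(x)=\frac xp,\qquad
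\big(I-F'(x)F'(x)^\dagger\big)F(x)=r(x).
$$
In particular $|F'(x_0)^\dagger F(x_0)|=\beta$. Since $F'(y)^\dagger r(y)=0$,
$$
|F'(y)^\dagger r(x)|\leq\frac{|r(x)-r(y)|}{p}\leq\frac{p-1}{p}\,|x-y|=c\,|x-y|,
$$
which implies \eqref{eq:kappa}. The left side of \eqref{eq:maj} is at most
$|r(y)-r(x)|\leq|y-x|$, so \eqref{eq:maj} holds. Conditions {\bf h1} and {\bf h2}
are clear, and $-\kappa f'(\beta)=(1-\beta)\kappa\leq\lambda$. Lastly,
$h(1-\kappa)=(1-\kappa)(\lambda-\kappa)\leq0$, so {\bf h3} holds and
$t_*\leq1-\kappa$.

The iteration is $x_{k+1}=cx_k$, whence $|d_{k+1}|=c\,|d_k|>0$. On the scalar
side $e_k=\delta_k^2/2$, and \eqref{eq:rec} gives, for $k\geq1$,
$$
c<\kappa\,\frac{1-t_1}{1-t_2}\leq\frac{\delta_{k+1}}{\delta_k}
=\frac{\lambda+\delta_k/2}{1-t_{k+1}}\leq\frac1\kappa.
$$
The lower bound shows that $|d_k|/\delta_k\to0$. The upper bound then shows that
$\delta_{k+1}|d_k|^2/\delta_k^2=o(|d_k|)$. Comparing this with
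$|d_{k+1}|=c\,|d_k|$ proves both assertions.
\end{proof}

For $\kappa=\lambda=1/2$ the example is $F(x)=(1-x^2,\,2x)$, with iterates
$x_k=2^{-k-2}$. Inequality \eqref{eq:quad} fails already at $k=3$, where its left
side is $1/64=0.015625$ and its right side is $0.0127\ldots$

\begin{remark}
The faulty step in \cite{GO} is in the proof of Lemma~11. In our notation, the
quantity $\theta^2\big(h(t_{k+1})-\lambda\delta_k\big)$ is there bounded above by
$\theta^2h(t_{k+1})-\lambda\delta_k$. For $\theta\leq1$, this is correct only if
$\lambda=0$ or $\theta=1$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%
\section{Final remarks}
%%%%%%%%%%%%%%%%%%%%
The semi-local theorem has been reduced to the identity \eqref{eq:id} and the
inequality \eqref{eq:key}. The convergence criterion of \cite{GO}, the location
of the limit, the error bounds \eqref{eq:bd} and the rates all remain valid. The
applications in \cite{GO} that take $\lambda=0$ are not affected by the
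correction. Wherever \eqref{eq:quad} is stated with $\kappa>0$, as in
\cite[Theorem~14]{GO}, it should be replaced by \eqref{eq:step}.

\end{document}
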